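# A Short Proof of the Shih–Tan Theorems on Generalized Bi-quasi-variational Inequalities

Claude

*Autonomous unpublished manuscript*

Let $X$ be a non-empty compact convex set in a locally convex Hausdorff space. Shih and Tan solved the generalized bi-quasi-variational inequality on $X$ for an upper semi-continuous constraint map $S$ with closed convex values, a monotone map $M$, and an upper semi-continuous map $T$ with compact values, under additional continuity or openness hypotheses. We prove both of their main theorems in full from one application of the Knaster–Kuratowski–Mazurkiewicz (KKM) theorem. The constraint is handled by altering the usual KKM map on finitely many closed sets. No separating functionals, partition of unity, minimax inequality, selection theorem, or fixed-point theorem for multi-valued maps are used.

## 1. Introduction

In what follows $\Phi$ is $\mathbb R$ or $\mathbb C$, the symbol $2^Y$ stands for the collection of *non-empty* subsets of $Y$, and $\operatorname{co}A$ is the convex hull of $A$. For a multi-valued map $S$ we write $S(C)=\bigcup_{y\in C}S(y)$. Consider vector spaces $E,F$ over $\Phi$, a bilinear pairing $\langle\ ,\ \rangle:F\times E\to\Phi$, a set $X\subset E$, and maps $S:X\to2^X$ and $M,T:X\to2^F$. A point $\hat y\in X$ solves the *generalized bi-quasi-variational inequality* if $\hat y\in S(\hat y)$ and

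$$\inf_{w\in T(\hat y)}\operatorname{Re}\langle f-w,\hat y-x\rangle\le0\qquad\text{whenever }x\in S(\hat y),\ f\in M(\hat y).$$

Shih and Tan [13] gave two existence theorems for this problem; for later work on other classes of operators see Chowdhury and Tarafdar [4]. The main difficulty in the first theorem is that $S$ is only upper semi-continuous. The earlier approaches closest to ours are the following.

(i) The proof in [13] follows a scheme found in Aubin [1]. It separates $y$ from $S(y)$ by continuous linear functionals, combines these with $M$ and $T$ by a partition of unity, and applies Yen's two-function minimax inequality [16]. This requires lemmas on the semi-continuity of support functions and of products. Shih and Tan note that Fan's KKM theorem [9] can serve in place of Yen's inequality.

(ii) For related quasi-variational problems, Tian and Zhou [14] argue by continuous selections. Cotrina and Svensson [6, Theorem 5.1] apply the Fan–Glicksberg theorem to a solution map, using lower semi-continuity of $S$ and a convexity hypothesis that Theorem 1 below does not provide.

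(iii) Cotrina, Hantoute, and Svensson [5, Theorem 2.2] record an abstract equilibrium theorem for upper semi-continuous constraints, which they trace to Lassonde. Our Lemma 1 is an equivalent form of it, so the statement of that lemma is not new. No proof is given in [5], and we have not seen Lassonde's.

In this paper we give a direct covering proof of Lemma 1 and deduce both theorems of [13]. The single formula (2) below replaces the functionals, the partition of unity, the two auxiliary functions, and Lemmas 1 and 3 of [13]. Apart from elementary topology, the only result used without proof is the KKM theorem. In particular, the Fan–Glicksberg theorem is obtained as a special case and is not assumed.

Several ingredients are classical. Fan [9] deduced a fixed-point theorem from the KKM theorem; see also Park [12]. Piecing a map together from a constraint and a preference map is familiar when the constraint has open fibres or is lower semi-continuous [3, 15]. Lemma 2 is one half of Berge's maximum theorem [2]. The KKM property of monotone operators is standard [7], and the passage from (ii) to (iii) in Theorem 1 is Minty's argument [11], as in [13, Lemma 4]. We include the short proofs of these last three facts.

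## 2. The Two Existence Theorems

A multi-valued map $R$ between topological spaces is *upper semi-continuous* if $\{y:R(y)\subset W\}$ is open for every open $W$. It is *lower semi-continuous* if $\{y:R(y)\cap W\ne\emptyset\}$ is open for every open $W$, and *continuous* if it has both properties. The map $M:X\to2^F$ is *monotone* if

$$\operatorname{Re}\langle f,y-x\rangle\le\operatorname{Re}\langle g,y-x\rangle\qquad\text{whenever }x,y\in X,\ f\in M(x),\ g\in M(y).$$

The pairing gives $F$ the topology $\sigma\langle F,E\rangle$ of pointwise convergence on $E$ and the finer topology $\delta\langle F,E\rangle$ of uniform convergence on compact subsets of $E$.

In both theorems, $X$ is a non-empty compact convex subset of a locally convex Hausdorff space $E$ over $\Phi$, $F$ is a vector space over $\Phi$, and $\langle\ ,\ \rangle:F\times E\to\Phi$ is bilinear.

**THEOREM 1** (Shih and Tan [13, Theorem 1]). *Let $F$ carry a topology for which the pairing is continuous on each compact subset of $F\times X$. Assume that*

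(a) *$S:X\to2^X$ is upper semi-continuous with closed convex values;*

(b) *$M:X\to2^F$ is monotone;*

(c) *$T:X\to2^F$ is upper semi-continuous with compact values;*

(d) *the following set is open in $X$:*

$$\Sigma:=\Big\{y\in X:\sup_{x\in S(y)}\ \sup_{f\in M(x)}\ \inf_{w\in T(y)}\operatorname{Re}\langle f-w,y-x\rangle>0\Big\}.$$

*Then some $\hat y\in X$ satisfies*

(i) *$\hat y\in S(\hat y)$;*

(ii) *$\inf_{w\in T(\hat y)}\operatorname{Re}\langle f-w,\hat y-x\rangle\le0$ whenever $x\in S(\hat y)$ and $f\in M(x)$.*

*When the restriction of $M$ to each line segment in $X$ is lower semi-continuous for $\sigma\langle F,E\rangle$, this point also satisfies*

(iii) *$\inf_{w\in T(\hat y)}\operatorname{Re}\langle f-w,\hat y-x\rangle\le0$ whenever $x\in S(\hat y)$ and $f\in M(\hat y)$.*

*For $S\equiv X$, local convexity of $E$ may be omitted. For $T\equiv0$, the only continuity required of the pairing is that of each $\langle f,\cdot\rangle$ on $X$.*

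In [13], $F$ is a topological vector space. We allow any topology on $F$, Hausdorff or not, since the proof is the same.

**THEOREM 2** (Shih and Tan [13, Theorem 2]). *Let $\langle f,\cdot\rangle$ be continuous on $X$ for every $f\in F$, and give $F$ the topology $\delta\langle F,E\rangle$. Assume that*

(a) *$S:X\to2^X$ is continuous with closed convex values;*

(b) *$M:X\to2^F$ is monotone and lower semi-continuous;*

(c) *$T:X\to2^F$ is upper semi-continuous with compact values.*

*Then some $\hat y\in X$ satisfies* (i) *and* (iii) *of Theorem 1.*

## 3. Two Lemmas

A family $\{G(x)\}_{x\in X}$ of subsets of a convex set $X$ is a *KKM map* if $\operatorname{co}A\subset\bigcup_{x\in A}G(x)$ for every non-empty finite $A\subset X$. We use the KKM theorem in Fan's form [9, Lemma 1].

**THEOREM A.** *If $X$ is a non-empty compact convex subset of a Hausdorff topological vector space and $G$ is a KKM map on $X$ with closed values, then $\bigcap_{x\in X}G(x)\neq\emptyset$.*

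The classical KKM lemma on a simplex gives the finite intersection property, and compactness does the rest.

**LEMMA 1.** *Let $X$ be a non-empty compact convex subset of a locally convex Hausdorff space. Let $S:X\to2^X$ be upper semi-continuous with closed convex values, and let $\Gamma$ be a KKM map on $X$ with closed values. If $K\subset X$ is closed and*

$$K\supset\{y\in X: y\in\Gamma(x)\text{ for all }x\in S(y)\},$$

*then $K$ contains a fixed point of $S$.*

*Proof.* Suppose that it does not, and let $z\in K$. Since $S(z)$ is closed and misses $z$, there is an open convex neighborhood $V$ of $0$ with $(z+V)\cap(S(z)+V)=\emptyset$. By upper semi-continuity of $S$ and regularity of $X$, the point $z$ has a closed neighborhood $C$ in $X$ with $C\subset z+V$ and $S(C)\subset S(z)+V$. The last set is convex, so

$$C\cap\operatorname{co}S(C)=\emptyset.\tag{1}$$

As $K$ is compact, there are finitely many such sets $C_1,\dots,C_n$ ($n\ge0$) for which $U:=\bigcup_i\operatorname{int}_XC_i$ contains $K$. For $x\in X$ define the closed set

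$$G(x):=\big(\Gamma(x)\setminus U\big)\ \cup\bigcup_{i:\ x\notin S(C_i)}C_i.\tag{2}$$

Then $G$ is a KKM map. Indeed, let $y\in\operatorname{co}A$ with $A\subset X$ finite. If $y\notin U$, then $y\in\Gamma(x)\setminus U$ for some $x\in A$. If $y\in U$, then $y$ lies in some $C_i$. By (1), some $x\in A$ lies outside $S(C_i)$, and so $y\in C_i\subset G(x)$.

By Theorem A there is a point $y\in\bigcap_{x\in X}G(x)$. Take any $x\in S(y)$. Every $C_i$ containing $y$ has $x\in S(C_i)$, so (2) forces $y\in\Gamma(x)\setminus U$. This holds for all $x$ in the non-empty set $S(y)$. Hence $y\in K$ and $y\notin U$, contrary to $K\subset U$. ∎

For comparison, [5, Theorem 2.2] concerns a convex-valued map $P$, possibly with empty values, that has open fibres and no fixed point. It gives $y\in S(y)$ with $S(y)\cap P(y)=\emptyset$, provided $\{y:S(y)\cap P(y)\ne\emptyset\}$ is open. It follows from Lemma 1 with $\Gamma(x)=\{y:x\notin P(y)\}$. For the converse, take $P(y)=\emptyset$ on $K$ and $P(y)=\operatorname{co}\{x:y\notin\Gamma(x)\}$ elsewhere.

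**LEMMA 2.** *Let $X$ be a subset of a topological vector space $E$, and let $F$ be a vector space with a topology and a bilinear pairing with $E$. Let $T:X\to2^F$ be upper semi-continuous with compact values. If the pairing is continuous on $T(X)\times X$, then*

$$h(x,y):=\max_{w\in T(y)}\operatorname{Re}\langle w,y-x\rangle$$

*is upper semi-continuous on $X\times X$.*

*Proof.* The function $(w,x,y)\mapsto\operatorname{Re}\langle w,y\rangle-\operatorname{Re}\langle w,x\rangle$ is continuous on $T(X)\times X\times X$; in particular the maximum exists. Let $h(x_0,y_0)<\lambda$. Since $T(y_0)$ is compact, there are an open set $W\supset T(y_0)$ in $F$ and a neighborhood $N$ of $(x_0,y_0)$ such that this function is less than $\lambda$ on $(W\cap T(X))\times N$. Shrink $N$ so that $T(y)\subset W$ for all $(x,y)\in N$. Then $h<\lambda$ on $N$. ∎

## 4. Proof of Theorem 1

The set $T(X)$ is compact. Indeed, given an open cover of it and $y\in X$, finitely many members cover $T(y)$, hence cover $T(N)$ for a neighborhood $N$ of $y$, and finitely many such $N$ cover $X$. The pairing is therefore continuous on $T(X)\times X$, and also on $\{f\}\times X$ for each $f\in F$. We use no other continuity of the pairing, and for $T\equiv0$ both properties hold under the weaker hypothesis.

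With $h$ as in Lemma 2,

$$\inf_{w\in T(y)}\operatorname{Re}\langle f-w,y-x\rangle=\operatorname{Re}\langle f,y-x\rangle-h(x,y).\tag{3}$$

By that lemma, each of the sets

$$\Gamma(x):=\bigcap_{f\in M(x)}\{y\in X:\operatorname{Re}\langle f,y-x\rangle\le h(x,y)\}$$

is closed. To see that $\Gamma$ is a KKM map, let $y=\sum_j\lambda_jx_j$ be a convex combination of points of $X$, and pick any $g\in M(y)$ and $w\in T(y)$. Since $\sum_j\lambda_j\operatorname{Re}\langle g-w,y-x_j\rangle=0$, some $j$ has $\operatorname{Re}\langle g-w,y-x_j\rangle\le0$. For this $j$ and every $f\in M(x_j)$, monotonicity gives

$$\operatorname{Re}\langle f,y-x_j\rangle\le\operatorname{Re}\langle g,y-x_j\rangle\le\operatorname{Re}\langle w,y-x_j\rangle\le h(x_j,y).$$

Thus $y\in\Gamma(x_j)$.

By (3), the set $K:=X\setminus\Sigma$ consists exactly of those $y$ with $y\in\Gamma(x)$ for all $x\in S(y)$. It is closed by (d). Lemma 1 gives a fixed point $\hat y$ of $S$ in $K$, which proves (i) and (ii). If $S\equiv X$, then $K=\bigcap_{x\in X}\Gamma(x)$, and Theorem A supplies $\hat y$ directly, without local convexity.

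For (iii), fix $x\in S(\hat y)$. For $0<t\le1$ the point $x_t:=\hat y+t(x-\hat y)$ lies in the convex set $S(\hat y)$, and $\hat y-x_t=t(\hat y-x)$. Applying (ii) at $x_t$ and dividing by $t$, we obtain

$$M(x_t)\subset H:=\{f\in F:\operatorname{Re}\langle f,\hat y-x\rangle\le h(x,\hat y)\}.$$

The set $F\setminus H$ is $\sigma\langle F,E\rangle$-open. If it met $M(\hat y)$, lower semi-continuity on the segment would make it meet $M(x_t)$ for small $t>0$. Hence $M(\hat y)\subset H$, which by (3) is (iii). ∎

## 5. Proof of Theorem 2

For $f,f_0\in F$ and $x,x_0\in X$,

$$|\langle f,x\rangle-\langle f_0,x_0\rangle|\le\sup_{z\in X}|\langle f-f_0,z\rangle|+|\langle f_0,x\rangle-\langle f_0,x_0\rangle|,$$

so the pairing is continuous on $F\times X$. Also, $M$ remains lower semi-continuous for the coarser topology $\sigma\langle F,E\rangle$. Only hypothesis (d) of Theorem 1 is left to check.

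Let $y_0\in\Sigma$. By (3) there are $x_0\in S(y_0)$ and $f_0\in M(x_0)$ such that the inequality

$$\operatorname{Re}\langle f,y-x\rangle>h(x,y)$$

holds at $(f_0,x_0,y_0)$. By Lemma 2 and continuity of the pairing, it holds on a product $Z\times V\times N$ of open neighborhoods of these three points. Since $M$ is lower semi-continuous,

$$V':=\{x\in V:M(x)\cap Z\ne\emptyset\}$$

is an open neighborhood of $x_0$. Since $S$ is lower semi-continuous at $y_0$, the set $\{y\in N:S(y)\cap V'\ne\emptyset\}$ is a neighborhood of $y_0$. By (3) it lies in $\Sigma$. Thus $\Sigma$ is open, and Theorem 1 applies. ∎

## 6. Consequences of the Proofs

**THEOREM 3** (Fan [8], Glicksberg [10]). *On a non-empty compact convex subset $X$ of a locally convex Hausdorff space, every upper semi-continuous map $S:X\to2^X$ with closed convex values has a fixed point.*

*Proof.* Take $\Gamma\equiv X$ and $K=X$ in Lemma 1. ∎

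The same arguments show that two of the hypotheses matter only at fixed points of $S$.

**THEOREM 4.** *Theorem 1 remains true if* (d) *is replaced by the condition that every fixed point of $S$ in $\Sigma$ lies in $\operatorname{int}_X\Sigma$. Theorem 2 remains true if continuity of $S$ is replaced by upper semi-continuity on $X$ and lower semi-continuity at each fixed point of $S$.*

*Proof.* In Section 4, apply Lemma 1 with $K=X\setminus\operatorname{int}_X\Sigma$. By the new condition the resulting fixed point lies outside $\Sigma$, and the rest of that section is unchanged. The argument of Section 5 uses lower semi-continuity of $S$ only at $y_0$, so it verifies the new condition under the weakened hypotheses of Theorem 2. ∎
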